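# Exact System Identification under Oblivious Attacks: The Sample Complexity Is Cubic in $1/(1-p)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yalcin, Zhang, Lavaei and Arcak showed that a linear system of order $n$ can be identified exactly when each transition is attacked with probability $p<1$, provided that the attacks are stealthy, that is, symmetric. Without symmetry, the known guarantees stop at $p=1/2$. We determine how far their result extends against an oblivious attacker. Such an attacker may use biased, unbounded and correlated vectors, but must plan them without knowing which ones will reach the system. For invertible system matrices and under a mild excitation condition, exact recovery is possible for every $p<1$. As $p\to1$, the minimax time horizon is $n/(1-p)^3$, up to powers of $\log(1/(1-p))$. The lower bound holds for all estimators. Invertibility cannot be dropped: for every singular matrix of order at least two, recovery is impossible once $p>1/2$.

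## I. Introduction

An attack on the state of a dynamical system corrupts one transition and also shapes all later regressors. Following Feng and Lavaei [2], Yalcin et al. [1] studied sum-of-norms estimators in this setting. They obtained exact recovery for every attack probability $p<1$. For fixed stability and variance parameters, their horizon is of order $n^2(1-p)^{-2}$ for the $\ell_2$ loss and $n(1-p)^{-2}$ for the $\ell_1$ loss as $p\to1$, up to logarithms. Their stealth assumption requires each attack direction to be uniform given the past, and they argue that bias is unavoidable without symmetry.

Later work weakened the symmetry but kept some form of it. Zhang et al. [3] treat nonlinear systems under conditionally centered attacks. Kim and Lavaei [4] require only balanced signs. They also allow arbitrary attack values, but then need $p<1/2$, and the same restriction appears in their recent work [5]. To our knowledge, no published guarantee covers a majority of arbitrarily biased attacks, and no lower bound for $p\to1$ goes beyond the $n/(1-p)$ steps needed to collect $n$ clean transitions.

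In static regression, a majority of oblivious outliers can be tolerated when they are independent of the regressors [6], [7]. That independence fails here, because the attacks generate the regressors. Sparse blind deconvolution [8] has a similar random support, but relies on a probabilistic model for the amplitudes. Physical watermarking [9] uses randomness unknown to the attacker in order to detect attacks on a known system. In our setting, the attack times supply that randomness.

**Contributions:** We keep the Bernoulli attack times of [1] and replace stealth by obliviousness.

**i)** We construct stable invertible systems and oblivious attacks for which every estimator needs a horizon of order
$$\frac{n}{(1-p)^3\log^4(1/(1-p))}.$$
Thus a trajectory can contain nearly $n/(1-p)^2$ noiseless clean transitions and still hide the system.

**ii)** We match this bound up to logarithms in $1/(1-p)$. For every invertible matrix and every $p<1$, maximizing the number of exactly fitted transitions recovers the system. No stability, symmetry, density or moment condition is needed.

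**iii)** For every singular matrix of order $n\ge2$, the critical attack probability is exactly $1/2$.

Sections II and III give the preliminaries and the model. Sections IV and V treat invertible and singular systems, and Section VI discusses limitations. The proofs are in the Appendix.

## II. Notation and Preliminaries

We write $q:=1-p$, and $w^l$ is the $l$-th entry of a vector $w$. Logarithms are natural, and the constants in $O(\cdot)$ are universal. Entropy, mutual information and relative entropy are denoted by $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$. We use the Hoeffding and Chernoff bounds, as well as the elementary inequality
$$\mathbb E\frac1{X+1}\le\frac1{r(k+1)}\quad\text{for }X\sim\mathrm{Bin}(k,r).\tag{1}$$

**Lemma 1 (Littlewood–Offord–Erdős [10]).** Let $c_1,\dots,c_k$ be nonzero reals and let $\beta_1,\dots,\beta_k$ be independent fair bits. For every real $c$,
$$\mathbb P\Big(\sum_ic_i\beta_i=c\Big)\le2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}.$$

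**Lemma 2 (Fano's method [11]).** Let $\theta$ be uniform on a finite set $\mathcal C$, and let $X$ have law $P_\theta$ given $\theta$. If some estimator recovers $\theta$ from $X$ with probability at least $3/4$, then
$$\mathrm I(\theta;X)\ge\tfrac34\log|\mathcal C|-\log2.$$
Moreover, $\mathrm I(\theta;X)\le\max_\theta\mathrm{KL}(P_\theta\|Q)$ always holds, for every law $Q$.

## III. Problem Formulation

We observe $x_0,\dots,x_T\in\mathbb R^n$, where
$$x_0=0,\qquad x_{t+1}=\bar Ax_t+\bar d_t,\qquad\bar d_t=b_tw_t .$$
The unobserved indicators $b_t$ are independent Bernoulli variables with parameter $p\in(0,1)$. The sequence $(w_t)$ is the attacker's *plan*. It may be random, and its law may depend on $\bar A$ and $p$. Define $\mathcal F_t:=\sigma\{b_r,w_r:r<t\}$.

**Assumption 1 (Obliviousness).** The sequence $(w_t)$ is independent of the sequence $(b_t)$.

This describes, for example, an attacker who transmits over an unreliable channel and receives no acknowledgments. Since the attacks are the only source of excitation, we also need a non-degeneracy condition.

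**Assumption 2 (Excitation).** There is $\kappa\in(0,1]$ such that, almost surely, the conditional law of $w_t$ satisfies
$$\mathbb P(z^Tw_t\ne0\mid w_0,\dots,w_{t-1})\ge\kappa\quad\text{for all }z\neq0\text{ and all }t.$$

Some limit on feedback is necessary when $p>1/2$. Fix $A'\neq\bar A$. An attacker who sees $x_t$ can play $w_t=(A'-\bar A)x_t$ with probability $q/p$, and otherwise play $w_t=g_t-\bar Ax_t$ with $g_t$ standard Gaussian. Then $x_{t+1}$ equals $\bar Ax_t$, $A'x_t$ or $g_t$ with probabilities $q$, $q$ and $p-q$. This law is symmetric in the two matrices.

Obliviousness does not rescue the estimators of [1]. Take $n=1$, $0<\bar A<1$ and $w_t\equiv1$. The right derivative of $T^{-1}\sum_t|x_{t+1}-Ax_t|$ at $\bar A$ is $T^{-1}\sum_t(1-2b_t)x_t$. It converges almost surely to $(1-2p)p/(1-\bar A)$, which is negative for $p>1/2$.

We therefore use a different estimator. Say that $A$ *fits* transition $t$ if $x_{t+1}=Ax_t$, and consider the maximum consensus problem
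$$\max_{A\in\mathbb R^{n\times n}}\ \big|\{0\le t<T:\ x_{t+1}=Ax_t\}\big|.\tag{MC}$$

## IV. Invertible Systems

To make a false matrix $A$ fit an attacked transition, the attacker must choose $w_t=(A-\bar A)x_t$. An invertible system never completely forgets a missed attack, so this value becomes harder to guess over time.

**Proposition 1.** Suppose that $\bar A$ is invertible and Assumptions 1 and 2 hold. Let $s\le t$, and let $z\ne0$ be $\mathcal F_s$-measurable. For every coordinate $l$,
$$\mathbb P\big(z^Tx_t=\bar d_t^{\,l}\mid\mathcal F_s\big)\le\big[2\kappa pq(t-s+1)\big]^{-1/2}.$$

The next theorem makes this estimate uniform over all false matrices.

**Theorem 1.** Suppose that $\bar A$ is invertible and Assumptions 1 and 2 hold. There is a universal constant $C$ such that, for all $\delta\in(0,1]$, if
$$T\ge CR\left[n\log R+\log\frac1\delta\right],\qquad R:=\frac1{\kappa p(1-p)^3},$$
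then, with probability at least $1-\delta$, the matrix $\bar A$ fits at least $qT/2$ transitions and every other matrix fits fewer than $qT/2$. In particular, $\bar A$ is the unique solution of (MC).

The proof gives two extensions.

- **Deterministic plans.** Assumption 2 may be replaced by the condition that $[\bar A^{\ell-1}w_t,\dots,\bar Aw_{t+\ell-2},w_{t+\ell-1}]$ has rank $n$ for every $t$. The theorem then holds with $\kappa=1/\ell$.
- **Delayed feedback.** The attacker may observe the states with a delay of $\lceil1200R\rceil$ steps, provided that Assumption 2 holds conditionally on $\mathcal F_t$.

The exponent three has a simple explanation. After $T$ steps, about $qT$ attacks have missed. An attacker using lattice steps therefore knows a given coordinate of the state to within about $\sqrt{qT}$ values. A false matrix needs to fit only a fraction $q$ of the transitions, so the attacker can spread its guesses over about $1/q$ values. These two quantities meet at $T=q^{-3}$.

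This explanation concerns only the number of fitted transitions, and another estimator could use much more of the trajectory. Our main result shows that it gains at most logarithmic factors.

**Theorem 2.** There are universal constants $c,\kappa_0,q_0>0$ with the following property. Let $n\ge2$, $q\le q_0$ and $\rho\in(0,1]$. There is a finite family of $n\times n$ matrices with all eigenvalues equal to $\rho$, each paired with a plan of almost surely nonzero vectors satisfying Assumptions 1 and 2 with $\kappa=\kappa_0$. Any estimator that returns the true matrix with probability at least $3/4$ for every member of the family requires
$$T\ge\frac{c\,n}{(1-p)^3\log^4(1/(1-p))}.$$

The estimator may know the family and the laws of the plans. Distinct matrices in the family differ by at least $\rho$ in some entry, so the bound also applies to estimation with entrywise error below $\rho/2$.

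Let $T^*$ be the least horizon at which some estimator succeeds with probability at least $3/4$ for all invertible matrices and all plans satisfying Assumptions 1 and 2. Theorems 1 and 2 give the following.

**Corollary 1.** For $\kappa\le\kappa_0$, $n\ge2$ and $q\le q_0$,
$$\frac{c\,n}{q^3\log^4(1/q)}\le T^*\le\frac{C_\kappa\,n\log(1/q)}{q^3},$$
where $C_\kappa$ depends only on $\kappa$. The same bounds hold over stable invertible matrices.

## V. Singular Systems

A singular system has a direction in which the state depends only on the latest attack. One such direction is enough to defeat every estimator.

**Theorem 3.** Let $n\ge2$, let $\bar A$ be singular, and let $p>1/2$. There are matrices $A'$, arbitrarily far from $\bar A$ and with the same eigenvalues, such that $\bar A$ and $A'$ generate identically distributed infinite trajectories under suitable plans. Both plans consist of almost surely nonzero vectors and satisfy Assumptions 1 and 2 with $\kappa=2-1/p$.

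Below one half, invertibility plays no role. Kim and Lavaei [4] proved recovery in this range for the $\ell_1$ estimator under stability and sub-Gaussian assumptions. We record a version for our model.

**Proposition 2.** Suppose that $p<1/2$ and Assumptions 1 and 2 hold. For every $\bar A$, almost surely, $\bar A$ is the unique solution of (MC) for all large $T$.

Hence, for $n\ge2$ and $1/2<p<1$, a matrix can be distinguished from all others under all exciting oblivious attacks if and only if it is invertible.

## VI. Discussion and Conclusion

Exact recovery from mostly corrupt data does not require symmetric attacks. Against an oblivious attacker it requires invertible dynamics, and the optimal horizon is $n/(1-p)^3$ up to logarithms.

The results have several limits. Our model does not contain that of [1], where the attack lengths may depend on the current state. Theorem 1 uses noiseless data, and solving (MC) by enumeration takes time $T^{O(n)}$. We do not know an algorithm that is polynomial in $n$.

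In Theorem 2, the attack at time $t$ carries a factor $\rho^{t+1}$. This factor stays bounded below when $\rho\ge1-1/T$, but it decays for fixed $\rho<1$. A fixed stability margin together with two-sided variance bounds may therefore allow a smaller exponent.

## Appendix

### A. Proofs for Results in Main Part

#### 1) Proof of Proposition 1

Write
$$z^Tx_t=z^T\bar A^{t-s}x_s+\sum_{r=s}^{t-1}c_rb_r,\qquad c_r:=z^T\bar A^{t-1-r}w_r,$$
and let $\nu$ be the number of nonzero $c_r$. Invertibility gives $z^T\bar A^{t-1-r}\ne0$, so $\mathbb P(c_r\ne0\mid\mathcal F_r)\ge\kappa$. Given $\mathcal F_s$, the count $\nu$ therefore stochastically dominates $\mathrm{Bin}(t-s,\kappa)$. By (1),
$$\mathbb E\big[(\nu+1)^{-1}\mid\mathcal F_s\big]\le\frac1{\kappa(t-s+1)}.\tag{2}$$

Condition further on $w_s,\dots,w_t$ and $b_t$. The bits $b_s,\dots,b_{t-1}$ remain independent Bernoulli$(p)$ variables. Generate each as a fair bit with probability $2pq$, and as a Bernoulli$(p^2/(p^2+q^2))$ bit otherwise. The number $X$ of fair bits with $c_r\neq0$ has law $\mathrm{Bin}(\nu,2pq)$.

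Fix the positions of these $X$ bits and the values of all the others. Lemma 1 bounds the probability of the event by $(X+1)^{-1/2}$. Jensen's inequality, (1) and (2) complete the proof. ∎

#### 2) Proof of Theorem 1

*Step 1: Reduction to predictable vectors.* We adapt the construction of experts used in online learning [12]. Fix a coordinate $l$ and a set $\mathcal I\subset\{0,\dots,T-1\}$ with $|\mathcal I|\le n$. Let $z_t$ be a nonzero solution of
$$z^Tx_s=\bar d_s^{\,l}\qquad(s\in\mathcal I,\ s<t),$$
chosen from these equations by a fixed measurable rule. If there is none, use a fixed nonzero vector. Then $z_t$ is $\mathcal F_t$-measurable and changes only immediately after a time in $\mathcal I$. Define
$$X_t:=\mathbf 1\{z_t^Tx_t=\bar d_t^{\,l}\},\qquad Y_{l,\mathcal I}:=\sum_{t<T}X_t .$$

Let $A\neq\bar A$, and choose $l$ such that the $l$-th row $z^T$ of $A-\bar A$ is nonzero. Every transition fitted by $A$ satisfies $z^Tx_t=\bar d_t^{\,l}$. Let $\mathcal I$ consist of the fitted times at which $x_t$ lies outside the span of the earlier fitted states, so that $|\mathcal I|\le n$. At every other fitted time, $(z_t-z)^Tx_t=0$, and hence $X_t=1$. Consequently, no false matrix fits more than $n+\max_{l,\mathcal I}Y_{l,\mathcal I}$ transitions.

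*Step 2: An exponential moment.* Fix a deterministic pair $(l,\mathcal I)$ and put $\tau:=\lceil1200R\rceil\le1250R$. Cut $[0,T)$ at the multiples of $\tau$ and immediately after each element of $\mathcal I$. This gives at most $T/\tau+n+1$ intervals, and $z_t$ is constant on each.

On such an interval $[s_0,s_1)$, Proposition 1 gives, for every $s\in[s_0,s_1)$,
$$\mathbb E\Big[\sum_{t=s}^{s_1-1}X_t\,\Big|\,\mathcal F_s\Big]\le\sqrt{\frac{2\tau}{\kappa pq}}\le h:=50qR .$$
We now use Khas'minskii's argument [13]. Let $Y=\sum_{t=s_0}^{s_1-1}X_t$, and write $\binom Yk=\sum_{t_1<\dots<t_k}X_{t_1}\cdots X_{t_k}$. Since $X_t$ is $\mathcal F_{t+1}$-measurable, summing out the last index repeatedly gives $\mathbb E[\binom Yk\mid\mathcal F_{s_0}]\le h^k$. Therefore,
$$\mathbb E\big[(1+\tfrac1{2h})^Y\mid\mathcal F_{s_0}\big]\le\sum_{k\ge0}2^{-k}=2 .$$
Since $h\ge1$, we have $\log(1+\frac1{2h})\ge\frac1{3h}$. The tower property and Markov's inequality yield
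$$\mathbb P(Y_{l,\mathcal I}\ge qT/4)\le2^{T/\tau+n+1}e^{-T/(600R)}\le2^{n+1}e^{-T/(1000R)} .$$

*Step 3: Union bound.* There are at most $n(eT/n)^n$ pairs $(l,\mathcal I)$. Also, there are at least $qT/2$ clean transitions, except with probability $e^{-qT/8}$. Since $R\ge9$, the hypothesis on $T$ with $C$ large implies $n\le qT/4$ and
$$n(eT/n)^n2^{n+1}e^{-T/(1000R)}+e^{-qT/8}\le2e^{-T/(2000R)}\le\delta .$$
Together with Step 1, this proves the theorem.

For the first extension, Assumption 2 was used only to obtain (2). The rank condition gives $\nu\ge\lfloor(t-s)/\ell\rfloor$, which implies (2) with $\kappa=1/\ell$. For the second, Proposition 1 was applied only with $t<s+\tau$. Under a delay of $\tau$ steps, the bits $b_s,\dots,b_t$ are still independent of $(\mathcal F_s,w_s,\dots,w_t)$. ∎

#### 3) Proof of Theorem 2

It suffices to treat $\rho=1$. Indeed, $\rho^tx_t$ is the trajectory of $\rho\bar A$ under the plan $\rho^{t+1}w_t$, and this rescaling preserves both assumptions. Throughout, $q$ is smaller than a suitable universal constant.

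We need a random step that excites all directions but has small integer projections along exponentially many of them.

**Lemma 3.** There is a universal $\kappa_1>0$ with the following property. For every $m\ge1$, there are a set $\mathcal C\subset\{0,\pm1\}^m$ with $|\mathcal C|\ge\max\{3,2^{m/2}\}$ and a symmetric, almost surely nonzero random vector $V\in\mathbb R^m$ such that:

- $\theta^TV\in\{0,\pm1\}$ for all $\theta\in\mathcal C$;
- $\mathbb P(z^TV\ne c)\ge\kappa_1$ for all $z\ne0$ and $c\in\mathbb R$.

*Step 1: The systems.* Take $m=n-1$. For $\theta\in\mathcal C$, set
$$A_\theta:=\begin{bmatrix}I_m&0\\\theta^T&1\end{bmatrix}.$$
Write $x_t=(u_t,\xi_t)$ and $w_t=(v_t,\omega_t)$, with scalar last components. Observing the trajectory is equivalent to observing
$$u_{t+1}-u_t=b_tv_t,\qquad y_t:=\xi_{t+1}-\xi_t=\theta^Tu_t+b_t\omega_t\qquad(t<T).$$

The attacker will make $y_t$ uniform on a window of about $1/(2q)$ integers that contains $\theta^Tu_t$. A clean transition is then just one point of the window. Missed attacks displace the window in a way that depends on $\theta$. They also leave a trace in $u_t$. Two layers of planned noise will hide these effects.

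*Step 2: The plan.* Define
$$\Lambda:=\log\frac1q,\qquad L:=\Big\lfloor\frac1{4q}\Big\rfloor,\qquad\alpha:=1-(2L+1)q\in[\tfrac14,p].$$
Let $\mathcal L:=\{-L,\dots,L\}$, and let $\langle k\rangle\in\mathcal L$ be the residue of an integer $k$ modulo $2L+1$. Let $N$ and $J$ be the largest powers of two with
$$N\le\frac{L^2}{400\Lambda},\qquad J\le\frac L{400\Lambda^2}.$$
Divide time into consecutive *blocks* of length $N$ and *epochs* of length $NJ$. The last time of a block is *closing*, and all other times are *ordinary*. Let $t^\circ$ be the first time of the epoch containing $t$.

Let $\pi$ be the product of the Bernoulli$(\alpha)$ law and the uniform law on $\mathcal L$, so that $\pi(0,0)=q$. The attacker draws the following variables, independently of one another and of $(b_t)$.

- At each ordinary time, it draws $(a_t,W_t)$ from $\pi$ conditioned on $(a_t,W_t)\ne(0,0)$, and a copy $V_t$ of $V$.
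- At each closing time, it draws $W_t$ uniformly from $\mathcal L$.
- For each block $k$, it draws copies $V'_{k,1},V'_{k,2},\dots$ of $V$. It also draws $\Gamma_k\sim\mathcal N(L\Lambda,L^2)$ conditioned on $0<\Gamma_k<2L\Lambda$.
- For each dyadic interval $D=[j2^i,(j+1)2^i)$ with $1\le2^i\le NJ$, it draws $G_D\sim\mathcal N(0,\sigma^2)$, where $\sigma^2:=L^2/(400\Lambda^2)$.

There are at most $5\Lambda$ dyadic lengths. The binary expansion of $t-t^\circ$ partitions $[t^\circ,t)$ into at most $5\Lambda$ dyadic intervals. Let $G(t)$ be the sum of the corresponding $G_D$. This is the binary-tree noise used for private counting [14], [15].

At an ordinary time, set $v_t:=a_tV_t$. At the closing time $t$ of block $k$, set
$$v_t:=\sum_{j=1}^{\lceil\Gamma_k\rceil}V'_{k,j}-\sum_{r=t-N+1}^{t-1}v_r .$$
Define the integer
$$\eta_t:=\lfloor G(t)\rfloor-\theta^T\sum_{t^\circ\le r<t}v_r .$$
Finally, let $\chi_t=1/2$ at closing times and $\chi_t=0$ otherwise, and set
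$$\omega_t:=\chi_t+\begin{cases}\eta_t+\langle W_t-\eta_t\rangle,&|\eta_t|\le L,\\W_t,&|\eta_t|>L.\end{cases}$$

*Step 3: Properties of the plan.* Assumption 1 holds by construction. At closing times, $\omega_t\ne0$. At ordinary times, $\omega_t\equiv W_t$ modulo $2L+1$ and $(a_t,W_t)\ne(0,0)$. Thus $w_t\ne0$ almost surely.

To check Assumption 2, write $z=(z_1,z_2)\neq0$.

- If $z_1=0$, then $\omega_t\ne0$ with conditional probability at least $2/3$.
- If $z_1\ne0$, then with conditional probability at least $\alpha$, the quantity $z^Tw_t$ contains a term $z_1^TV_t$ or $z_1^TV'_{k,1}$. This term is independent of the remaining terms and of the earlier plan.

By Lemma 3, Assumption 2 holds with $\kappa_0:=\kappa_1/4$.

Next we bound $\eta_t$. Given the variables $a_r$ and $\Gamma_k$, the sum $\sum_{t^\circ\le r<t}v_r$ consists of at most
$$3JL\Lambda+N\le\frac{L^2}{100\Lambda}$$
independent copies of $V$. By Hoeffding's bound, its inner product with $\theta$ exceeds $L/2$ in absolute value with probability at most $2q^{12}$. The variance of $G(t)$ is at most $L^2/(80\Lambda)$, so $\mathbb P(|G(t)|>L/3)\le2q^4$. Hence
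$$\mathbb P(|\eta_t|>L)\le4q^4.\tag{3}$$

*Step 4: Encoding the trajectory.* At ordinary times, put $(\tilde v_t,\tilde W_t):=(b_tv_t,b_tW_t)$. At closing times, put $(\tilde v_t,\tilde W_t):=(v_t,W_t)$. Then $f_t:=v_t-\tilde v_t$ records the missed ordinary steps. Define
$$\tilde G_D:=G_D-\theta^T\sum_{r\in D}f_r,$$
and form $\tilde G(t)$ from these variables in the same way as $G(t)$. We obtain
$$\eta_t=\lfloor\tilde G(t)\rfloor-\theta^T\sum_{t^\circ\le r<t}\tilde v_r .\tag{4}$$

Let
$$U_t:=\langle\tilde W_t-\eta_t\rangle,\qquad o_t:=\theta^T\Big(u_t-\sum_{t^\circ\le r<t}\tilde v_r\Big).$$
Call $t$ *exceptional* if it ends an epoch, if it is a closing time with $b_t=0$, or if $|\eta_t|>L$.

At every other time, $b_t\omega_t=\chi_t+\eta_t+U_t$. For $b_t=1$, this is the definition of $\omega_t$. For $b_t=0$, it holds because $\chi_t=0$ and $U_t=\langle-\eta_t\rangle=-\eta_t$. By (4), every non-exceptional time therefore satisfies
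$$u_{t+1}-u_t=\tilde v_t,\qquad y_t=o_t+\lfloor\tilde G(t)\rfloor+U_t+\chi_t,\qquad o_{t+1}=o_t .\tag{5}$$

Let $S_t:=(b_t,\ y_t-o_t,\ o_{t+1}-o_t)$ at exceptional times, and let $S_t$ be a blank symbol otherwise. Set
$$S:=(S_t)_{t<T},\qquad Z:=\big((\tilde v_t,U_t)_{t<T},\ (\tilde G_D)_{D\subset[0,T)}\big).$$
By (5) and $o_0=0$, the trajectory is a function of $(Z,S)$, and this function does not depend on $\theta$. For $\theta$ uniform on $\mathcal C$, it follows that
$$\mathrm I(\theta;x_0,\dots,x_T)\le\mathrm I(\theta;Z)+\mathrm H(S).\tag{6}$$

We have $|\theta^Tv_t|\le L^2$, $|\omega_t|\le2L+1$ and $NJ\le L^3$. The last two entries of $S_t$ are thus multiples of $1/2$ of size $O(L^5)$. If $t$ is exceptional with probability $\varepsilon$, then $\mathrm H(S_t)$ is at most the binary entropy of $\varepsilon$ plus $O(\varepsilon\Lambda)$.

There are at most $T/(NJ)$ epoch ends and at most $T/N$ closing times. By (3), closing times that do not end an epoch have $\varepsilon\le2q$, and ordinary times have $\varepsilon\le4q^4$. Therefore,
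$$\mathrm H(S)=O\Big(\frac{T\Lambda}{NJ}+\frac{Tq\Lambda}N+Tq^4\Lambda\Big)=O(Tq^3\Lambda^4).\tag{7}$$

*Step 5: The information in $Z$.* Let $Z'$ be $Z$ with each $U_t$ replaced by $\tilde W_t$. After an invertible change of variables that does not depend on $\theta$, the record $Z'$ has three parts:

1. the vectors $\tilde v_t$ at ordinary times, together with all $\tilde W_t$;
2. the sums $\Sigma_k:=\sum_{t\in\text{block }k}\tilde v_t$ over completed blocks;
3. the variables $\tilde G_D$.

We define a law $Q$, not depending on $\theta$, under which these parts are independent. We bound $\mathrm{KL}(P^{Z'}_\theta\|Q)$ by the chain rule. By convexity, conditioning on additional variables can only increase each term.

*Part 1.* Since $\pi(0,0)=q$, the pair $(b_ta_t,b_tW_t)$ has law exactly $\pi$ at ordinary times. Hence the $\tilde W_t$ are independent and uniform, and they are independent of the ordinary $\tilde v_t$. The law of this part does not depend on $\theta$. We use the same law under $Q$, so its contribution is zero.

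*Part 2.* Let $M_k$ count the ordinary times in block $k$ with $a_t=1$ and $b_t=0$. It is binomial, with some mean $\mu$ and variance at most $qN$. We have
$$\Sigma_k=\sum_{j=1}^{\lceil\Gamma_k\rceil}V'_{k,j}-\sum_{t\in\text{block }k}f_t .$$
Condition on Part 1 and on all the variables $a_t$ and $b_t$. The missed steps do not appear in Part 1, and $V$ is symmetric. Thus the $\Sigma_k$ are conditionally independent, and each is distributed as a sum of $\lceil\Gamma_k+M_k\rceil$ fresh copies of $V$.

Under $Q$, let the $\Sigma_k$ be independent sums of $\max\{0,\lceil\Gamma_k^0\rceil\}$ copies of $V$, where $\Gamma_k^0\sim\mathcal N(L\Lambda+\mu,L^2)$. By data processing, the conditional contribution of block $k$ is at most
$$\mathrm{KL}(\Gamma_k+M_k\,\|\,\Gamma_k^0)=-\log\mathbb P\big(|\mathcal N(0,1)|<\Lambda\big)+\frac{(M_k-\mu)^2}{2L^2}.$$
Here $M_k$ is fixed, and the cross term vanishes because $\Gamma_k$ has mean $L\Lambda$. The first term is at most $q$. Averaging and summing over the blocks gives at most
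$$\frac TN\Big(q+\frac{qN}{2L^2}\Big)=O(Tq^3\Lambda).$$

*Part 3.* Under $Q$, let the $\tilde G_D$ be independent $\mathcal N(0,\sigma^2)$ variables. Parts 1 and 2 and the vectors $f_t$ do not depend on $(G_D)$. Conditionally on them, Part 3 is a shifted Gaussian vector. The scalars $\theta^Tf_t$ are independent and symmetric, with second moments at most $q$. The contribution is therefore at most
$$\sum_{D\subset[0,T)}\frac{\mathbb E\big(\theta^T\sum_{r\in D}f_r\big)^2}{2\sigma^2}\le\frac{5\Lambda qT}{2\sigma^2}=O(Tq^3\Lambda^3).$$

It remains to pass from $Z'$ to $Z$. For fixed $\theta$, equation (4) expresses $\eta_t$ as a function of $(\tilde v,\tilde G)$, and this function is also integer-valued under $Q$. Under $Q$, the $\tilde W_t$ are independent and uniform given $(\tilde v,\tilde G)$. The cyclic shifts $\tilde W_t\mapsto\langle\tilde W_t-\eta_t\rangle$ thus preserve $Q$ for every $\theta$. Data processing and Lemma 2 give
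$$\mathrm I(\theta;Z)\le\max_\theta\mathrm{KL}(P_\theta^{Z'}\|Q)=O(Tq^3\Lambda^3).\tag{8}$$

*Step 6: Conclusion.* Since $|\mathcal C|\ge\max\{3,2^{(n-1)/2}\}$, Lemma 2 shows that a successful estimator requires
$$\mathrm I(\theta;x_0,\dots,x_T)\ge\frac1{10}\log|\mathcal C|\ge\frac{(n-1)\log2}{20}.$$
By (6)–(8), the left-hand side is $O(Tq^3\Lambda^4)$. This proves the theorem. ∎

#### 4) Proof of Theorem 3

Choose a unit vector $\zeta$ with $\zeta^T\bar A=0$, and any nonzero $v\perp\zeta$. For $\epsilon\in\{-1,0,1\}$, let
$$A_\epsilon:=\bar A+(1+\epsilon)v\zeta^T .$$
These matrices map $\mathbb R^n$ into $\zeta^\perp$ and agree on $\zeta^\perp$, so they have the same eigenvalues. We have $A_{-1}=\bar A$, and we take $A':=A_1$. Their distance is $2\|v\|_2$, which is arbitrary.

Let $g_{-1},g_0,\dots$ be independent standard Gaussian vectors, and put $a_t:=\zeta^Tg_{t-1}$. For the system $A_\epsilon$ with $\epsilon=\pm1$, the attacker chooses independently at each time
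$$w_t=\begin{cases}-2\epsilon a_tv&\text{with probability }q/p,\\g_t-\epsilon a_tv&\text{with probability }1-q/p.\end{cases}$$
These vectors are almost surely nonzero, and both assumptions hold with $\kappa=1-q/p=2-1/p$.

The trajectory is equivalent to the sequence
$$r_t:=x_{t+1}-A_0x_t=\epsilon(\zeta^Tx_t)v+b_tw_t .$$
Call time $t$ *Gaussian* if $b_t=1$ and the second option is used. Almost surely, this occurs exactly when $\zeta^Tx_{t+1}\ne0$, so it is observable. Given the observed past, there are two cases.

- If $t-1$ was Gaussian, then $\zeta^Tx_t=a_t$. The vector $r_t$ equals $\epsilon a_tv$, $-\epsilon a_tv$ or $g_t$, with probabilities $q$, $q$ and $p-q$.
- Otherwise, including when $t=0$, we have $\zeta^Tx_t=0$. The vector $g_{t-1}$ has not entered the trajectory, so $a_t$ is conditionally standard Gaussian. The vector $r_t$ equals $0$, $-2\epsilon a_tv$ or $g_t-\epsilon a_tv$, with the same probabilities.

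In both cases, the conditional law of $r_t$ does not depend on $\epsilon$. Hence the two trajectories have the same law. ∎

#### 5) Proof of Proposition 2

Let $A\ne\bar A$ and $K:=\ker(A-\bar A)$. The objective of (MC) at $\bar A$ exceeds its value at $A$ by at least
$$\sum_{t<T:\ x_t\notin K}(1-2b_t).\tag{9}$$
Let $\mathcal I$ be the set of times at which the span of the states lying in $K$ grows, so that $|\mathcal I|<n$. Put $K_t:=\mathrm{span}\{x_s:s\in\mathcal I,\ s<t\}$. For $t\notin\mathcal I$, we have $x_t\notin K$ if and only if $x_t\notin K_t$.

Now fix a deterministic set $\mathcal I$ with $|\mathcal I|<n$. For $t\ge1$, choose a nonzero $\mathcal F_{t-1}$-measurable vector $z\perp K_t$. If $z^T\bar Ax_{t-1}\ne0$, then $b_{t-1}=0$ implies $x_t\notin K_t$. Otherwise, $b_{t-1}z^Tw_{t-1}\ne0$ implies it. Thus
$$\mathbb P(x_t\notin K_t\mid\mathcal F_{t-1})\ge\min\{q,\kappa p\}=\kappa p .$$
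The times with $x_t\notin K_t$ are selected before $b_t$ is revealed, so their bits form an independent Bernoulli$(p)$ sequence.

By Chernoff's bound, outside an event of probability exponentially small in $T$, there are at least $\kappa pT/2$ such times and the sum of $1-2b_t$ over them exceeds $n$. A union bound over the at most $(T+1)^n$ sets $\mathcal I$ makes (9) positive for all $A\ne\bar A$. The Borel–Cantelli lemma completes the proof. ∎

### B. Proofs for Results in Appendix

#### 1) Proof of Lemma 3

We construct a matrix $B$ with $m$ columns such that every nonzero vector in its real kernel has at least $\kappa_1m$ nonzero entries, and such that
$$\mathcal C:=\ker B\cap\{0,\pm1\}^m$$
has the required size. For $m<100$, take $B=0$ and $\kappa_1\le1/100$.

For $m\ge100$, we use the unique-neighbor argument for expander codes [16]. Let $k=\lfloor m/100\rfloor$, and let each column of $B$ be a sum of eight independent uniformly chosen coordinate vectors of $\mathbb R^k$. The $8s$ draws of a given set of $s$ columns meet at most $4s$ rows with probability at most $2^{8s}(8s/k)^{4s}$. For a small universal $\kappa_1$,
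$$\sum_{1\le s\le\kappa_1m}\Big[\frac{em}s\,2^8\Big(\frac{8s}k\Big)^4\Big]^s<1 .$$
Fix $B$ such that every nonempty set of $s\le\kappa_1m$ columns meets more than $4s$ rows. For each such set, some row is drawn exactly once. Hence the set cannot be the support of a kernel vector.

For $x\in\{0,1\}^m$, the vector $Bx$ has nonnegative integer entries with sum at most $8m$. It takes at most
$$\binom{8m+k}k\le(801e)^{m/100}\le2^{m/2}$$
values, so some value has at least $2^{m/2}$ preimages. Subtracting one of these from all of them gives $|\mathcal C|\ge2^{m/2}$.

In both cases, let $V:=\epsilon\mathbf e_i+B^Tg$. Here $\epsilon$ is a uniform sign, $\mathbf e_i$ is a uniformly chosen coordinate vector, $g$ is standard Gaussian, and the three are independent. The vector $V$ is symmetric and almost surely nonzero.

If $Bz\ne0$, then $z^TV$ has no atoms. If $Bz=0$ and $z\ne0$, then $z^TV=\epsilon z_i$. This variable is nonzero with probability at least $\kappa_1$, and it takes any given nonzero value with probability at most $1/2$. For $z\in\mathcal C$, it lies in $\{0,\pm1\}$. ∎
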